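# Worst-Case Patching in Heterogeneous Malware Epidemics: Sharp Thresholds for a Slower, Immunizing Patch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under homogeneous mixing, any positive fraction of patch dispatchers contains a sufficiently small malware outbreak, however slow the patch is. We determine what remains of this guarantee on arbitrary networks with fixed contact rates. The patch uses the same contacts as the worm, at $c<1$ times the rate, and immunizes without healing. A defender who knows the network places dispatchers on a fraction $\rho$ of its $N$ nodes. An attacker who sees them then infects $m$ nodes, where $1\ll m\ll N$. For the exact stochastic dynamics, we prove that the expected infected fraction on the worst network tends to $\max\{0,1-g\rho\}$, with $g=1+c$ for non-replicative patching and $g=1/(1-c)$ for replicative patching. Above the threshold $\rho=1/g$, the expected outbreak from one node can be held to a constant on every network. Below it, there are symmetric networks, with widely separated rates, on which one node causes an outbreak of expected size $\Omega(N)$ whatever the placement and the control. The upper bounds also hold for healing patches. For these we show, in the clustered mean-field model, that the threshold remains positive.

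## I. Introduction

A worm outbreak is a race between the malware and its patch. In *non-replicative* patching, a set of preloaded nodes, called dispatchers, pass the patch to the nodes they contact. In *replicative* patching, every recipient forwards it as well. The patch may well be the slower competitor, since it has to be authenticated and must respect bandwidth limits. An operator therefore needs to know how many dispatchers make up for a given handicap in speed.

Fluid models of this race have been studied in [2], [3], and against a strategic attacker in [4]. Under homogeneous mixing the answer is reassuring: for any positive dispatcher fraction, the outbreak vanishes with the initial infection (see §V). Real networks are heterogeneous. Eshghi, Khouzani, Sarkar and Venkatesh [1] introduced a clustered mean-field model with arbitrary contact rates and showed that single-threshold patching is optimal for concave patching costs. Their theorem describes the shape of the best control, but not how much protection it provides. They closed by asking how heterogeneity affects both defense and attack.

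Existing answers concern particular networks or algorithms. Random immunization fails on scale-free graphs, while targeted immunization succeeds [5]. The replicative race without healing is the two-type Richardson model [6], which has been analyzed on random regular graphs [7] and on configuration models [8], [9]. Counter-seeds can be placed approximately optimally in some cascade models [10]. In a homogeneous endemic model, a transmissible vaccine reduces the required vaccination effort by a factor of one minus a ratio of reproduction numbers [11], which resembles our replicative threshold. To our knowledge, the worst case over all networks has not been determined before.

We determine it for a non-healing patch whose contact rates are $c<1$ times those of the worm. When the number of initial infectives is large but $o(N)$, each dispatcher on the worst network saves asymptotically

$$
g=\begin{cases}1+c&\text{(non-replicative patching)},\\[2pt] 1+c+c^2+\dots=\dfrac1{1-c}&\text{(replicative patching)}\end{cases}\tag{1}
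$$

nodes, itself included, until the outbreak disappears. The critical dispatcher fractions are therefore $1/(1+c)$ and $1-c$. For a patch 10% slower than the worm, they are about 53% and 10%. No mean-field approximation is involved. We do not charge for transmissions, so the lower bounds constrain every control, including those of [1].

The upper bound rests on an inequality for randomly placed competitors that holds on every weighted directed graph. We prove it by a recursion over self-avoiding paths, in the spirit of Weitz [12], together with a time-shift coupling.

The lower bound needs a network that amplifies the worm's advantage and has no bottleneck for the defender to occupy. Several known ideas enter: layered amplifiers of selection [13], ancestral selection graphs and triggering sets [14], [15], depth-robust graphs and grates [16], [17], and averaging over a random scale [18]. The resulting networks have widely separated rates, and some separation is unavoidable (§V).

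We formulate the problem in §II and prove the two bounds in §III and §IV. In §V we return to the clustered model of [1] and consider healing.

## II. System Model and Objective Formulation

### A. Dynamics of non-replicative and replicative patching

A *network* consists of $N$ nodes and constant rates $\beta_{xy}\ge0$ for $x\ne y$. It is *symmetric* if $\beta_{xy}=\beta_{yx}$. Each node is **susceptible**, **infective** or **recovered**. Initially a set $D$ of *dispatchers* is recovered, a set $A$ of *seeds* is infective, and all other nodes are susceptible. A seed placed in $D$ is ignored.

The *active* nodes are the dispatchers in the non-replicative setting, and all recovered nodes in the replicative setting. The transitions are as follows.

- An infective $x$ infects a susceptible $y$ at rate $\beta_{xy}$.
- An active $x$ immunizes a susceptible $y$ at rate $c\beta_{xy}u_x(t)$.
- An active $x$ heals an infective $y$ at rate $\pi c\beta_{xy}u_x(t)$.

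Immunized and healed nodes are recovered for good. Here $0<c<1$, and $\pi\in[0,1]$ is the healing efficacy. The controls $u_x(t)\in[0,1]$ may depend on the entire past of the process. Statements involving $g$ apply to both settings, with $g$ as in (1).

### B. Key observations

The two lemmas below are elementary and are proved in the Appendix.

**Lemma 1.** *The control $u\equiv1$ minimizes the expected number of nodes ever infected. Under this control, that number is non-decreasing in $A$ and non-increasing in $D$, in $\pi$ and in each patch rate.*

We therefore take $u\equiv1$ and write $J(D,A)$ for this expected number, the *damage*.

For $\pi=0$ the process has a first-passage description. Give each ordered pair with $\beta_{xy}>0$ an independent exponential time $X_{xy}$ of rate $\beta_{xy}$. When $x$ becomes infective, it sends each such $y$ a *worm message*, which takes time $X_{xy}$. When $x$ becomes active, it sends *patch messages*, which take time $X_{xy}/c$. The first message to reach a susceptible node decides its state, and the patch wins ties. By memorylessness, this is the Markov chain above.

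We also allow *scripted* nodes. These ignore incoming messages and send messages of a prescribed kind, at a prescribed time, on prescribed edges. Dispatchers are scripted to send the patch at time $0$. All other nodes are *ordinary*, and a seed is an ordinary node that receives a worm message at time $0$.

The *deadline* of an ordinary node is the time, possibly infinite, at which it would be immunized if all worm messages were suppressed. A *timely route* is a path through ordinary nodes, starting from a seed or a scripted worm sender, along which the worm would reach every ordinary node strictly before its deadline.

**Lemma 2.** *Let $\pi=0$. An ordinary node is infected by time $t$ if and only if a timely route reaches it by time $t$.*

Deadlines do not depend on the seeds. Let $\Gamma(v)$ be the random set of nodes that would infect $v$ as the only seed. Then

$$
v\text{ is infected}\iff A\cap\Gamma(v)\ne\emptyset.\tag{2}
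$$

In particular, $J(D,A)\le\sum_{s\in A}J(D,\{s\})$ when $\pi=0$.

### C. The minimax objective

**Problem Statement.** The defender sees the network and places the dispatchers. The attacker sees both and places the seeds. Determine

$$
V_N(\rho,m)=\sup_{\beta}\ \min_{|D|\le\rho N}\ \max_{|A|\le m}\ \frac{J(D,A)}N .
$$

Write $x_+=\max\{x,0\}$.

**Theorem 1.** *Let $\pi=0$, $0<c<1$ and $0<\rho<1$.*

1. *If $m_N\to\infty$ and $m_N/N\to0$, then $V_N(\rho,m_N)\to(1-g\rho)_+$.*
2. *If $\rho>1/g$, then $N\,V_N(\rho,1)\le18/(\rho-1/g)^2$ for all $N$.*
3. *If $\rho<1/g$, then $\liminf_N V_N(\rho,1)>0$.*

*The same holds if the supremum is restricted to symmetric networks.*

To see where the formula comes from, imagine a long sequence of large layers, each with dispatcher fraction $\rho$ and each decided by the layer before it. Suppose one layer has infective fraction $z$ and active fraction $r$. The next then has infective fraction $(1-\rho)z/(z+cr)$, where

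$$
r=\rho\ \text{ (non-replicative)},\qquad r=1-z\ \text{ (replicative)}.\tag{3}
$$

The non-zero fixed point is $z=1-g\rho$. This picture proves neither bound. General networks have correlations and overlapping time scales, and an informed defender would simply occupy one whole layer.

Theorem 1 follows from Theorems 3 and 4 below. Part 3 also uses the subadditivity noted after (2).

## III. Containment on Every Network

By Lemma 1, we may assume $\pi=0$ in all proofs of this section.

### A. Random placement

**Theorem 2.** *On any network, let each node independently be a dispatcher with probability $\rho>0$, a seed with probability $\iota>0$, and susceptible with probability $\sigma=1-\rho-\iota$. Then each node is ever infected with probability at most $z$, where $z\in(0,1)$ solves*

$$
z=\iota+\sigma\,\frac{z}{z+cr}\tag{4}
$$

*with $r$ as in (3).*

A solution exists by the intermediate value theorem. Clearing denominators shows that $z(z-1+g\rho)$ equals $c\rho\iota$ in the non-replicative case and $cg\iota(1-z)$ in the replicative case. Both are at most $g\iota$, so

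$$
z\le(1-g\rho)_++\sqrt{g\iota},\qquad\text{and}\qquad z\le\frac{\iota}{\rho-1/g}\ \text{ if }\rho>1/g.\tag{5}
$$

The proof traces backwards the chain of messages that decides a node $v$. We must keep track of the requirement that no other message pre-empts this chain.

A *schedule* $\gamma$ is a self-avoiding path $(w_0,\dots,w_k=v)$ with offsets $0=t_0<t_1<\dots<t_k$. For $s\ge0$ and a kind $\chi\in\{I,R\}$, standing for worm and patch, define *experiment* $(s,\chi)$ as follows. Nodes off the path keep their random initial states. Each $w_j$ is scripted to send messages of kind $\chi$ at time $s+t_j$ on all its outgoing edges except $(w_j,w_{j+1})$. All experiments use the same initial states and the same variables $X_{xy}$. Let

$$
C_\gamma(s,\chi)=\{\text{in experiment }(s,\chi),\text{ no message reaches any }w_j,\ j\ge1,\text{ before time }s+t_j\}.
$$

The next lemma says that a path carrying the patch from time $0$ is the hardest to pre-empt. We defer its proof to §III-C.

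**Lemma 3.** *$C_\gamma(s,\chi)\subseteq C_\gamma(0,R)$ for all $s\ge0$ and $\chi\in\{I,R\}$.*

*Proof of Theorem 2.* Let $\tau$ and $\chi_0$ be the time and kind of the first message to reach $w_0$ when all nodes of $\gamma$ stay silent. Define

$$
Q(\gamma)=\mathbb P\big(C_\gamma(0,R)\big),\qquad
\alpha_\chi(\gamma)=\mathbb P\big(\tau<\infty,\ \chi_0=\chi,\ C_\gamma(\tau,\chi)\big),
$$

$$
W(\gamma)=\iota\,\mathbb P\big(C_\gamma(0,I)\big)+\sigma\alpha_I,\qquad
U(\gamma)=\begin{cases}\rho Q&\text{(non-replicative)},\\ \rho Q+\sigma\alpha_R&\text{(replicative)}.\end{cases}
$$

For the one-node schedule $(v)$, we have $Q=1$, and $W$ is the probability that $v$ is infected. For every schedule, Lemma 3 gives

$$
\alpha_I+\alpha_R\le Q,\qquad W\le\iota Q+\sigma\alpha_I.\tag{6}
$$

For $y$ off the path and $t>0$, let $\gamma_{y,t}$ be the path $(y,w_0,\dots,w_k)$ with offsets $(0,t,t+t_1,\dots,t+t_k)$. Writing $\beta_y=\beta_{yw_0}$, we claim that

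$$
\alpha_I(\gamma)=\sum_{y\notin\gamma}\int_0^\infty\beta_ye^{-\beta_yt}\,W(\gamma_{y,t})\,dt,\qquad
\alpha_R(\gamma)=\sum_{y\notin\gamma}\int_0^\infty c\beta_ye^{-c\beta_yt}\,U(\gamma_{y,t})\,dt.\tag{7}
$$

To verify this, split according to the sender $y$ of the first message to $w_0$, which is almost surely unique, and the transit time $t$ of that message. Let $s$ be the time at which $y$ sends it.

If $y$ is a seed or a dispatcher, then $s=0$. Otherwise $s$ and $\chi$ are the time and kind of the first message to $y$ while $y$ and $\gamma$ are silent. In the non-replicative setting, an immunized $y$ sends nothing. These cases are the terms of $W$ and $U$.

In each case, experiment $(s+t,\chi)$ for $\gamma$ is experiment $(s,\chi)$ for $\gamma_{y,t}$, apart from the message on $(y,w_0)$. Before time $s+t$, it agrees with the process in which $\gamma$ is silent. Hence the message from $y$ is first and $C_\gamma(s+t,\chi)$ holds exactly when $C_{\gamma_{y,t}}(s,\chi)$ holds. The latter event, together with $s$ and $\chi$, does not involve $X_{yw_0}$. Integrating against the density of the transit time gives (7).

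Put $\kappa=z/r$. We show by downward induction on the length of the path that

$$
W\le zQ\qquad\text{and}\qquad W\le\kappa U.\tag{8}
$$

Suppose (8) holds for all extensions of $\gamma$. This is vacuous for a path containing every node. Since $e^{-\beta_yt}\le e^{-c\beta_yt}$, equation (7) gives $c\alpha_I\le\kappa\alpha_R$. With (6), this yields

$$
\alpha_I\le\frac{\kappa}{\kappa+c}\,Q=\frac z{z+cr}\,Q .
$$

Thus $W\le zQ$ by (6) and (4). In the non-replicative case $zQ=\kappa U$, and (8) follows.

In the replicative case, (4) gives $z=\iota+\frac{\sigma\kappa}{\kappa+c}$ and $1-z=\rho+\frac{\sigma c}{\kappa+c}$. Since $z=\kappa(1-z)$, we get $\kappa\rho-\iota=\frac{\sigma(1-c)\kappa}{\kappa+c}$. Therefore

$$
\kappa U-W\ \ge\ (\kappa\rho-\iota)Q+\sigma(\kappa\alpha_R-\alpha_I)\ \ge\ (\kappa\rho-\iota)Q-\sigma(1-c)\alpha_I\ \ge\ 0 .
$$

This proves (8). The theorem is the case $\gamma=(v)$. ∎

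### B. Placement against an informed attacker

**Theorem 3.** *Let $0<c<1$, $0<\rho<1$ and $\pi\in[0,1]$.*

1. *If $\rho>1/g$, every network has a set $D$ with $|D|\le\rho N$ such that $J(D,A)\le18|A|/(\rho-1/g)^2$ for all $A$.*
2. *For every $\varepsilon>0$ there is $C=C(c,\rho,\varepsilon)$ such that every network has a set $D$ with $|D|\le\rho N$ and*
$$J(D,A)\le\big((1-g\rho)_++\varepsilon\big)N+C|A|\quad\text{for all }A.$$

The defender places most dispatchers at random and spends the rest on the most dangerous remaining seeds.

*Proof.* Let $D_0$ contain each node independently with probability $\rho_0$. Seed each remaining node with probability $\theta$, so that $\iota=\theta(1-\rho_0)\le\theta$. By (2) and Theorem 2,

$$
\mathbb E\big[1-(1-\theta)^{|\Gamma(v)|}\big]\le z.\tag{9}
$$

*Part 1.* Let $\delta=(\rho-1/g)/3$ and $\rho_0=1/g+\delta$. The claimed bound is $2|A|/\delta^2$, so we may assume $N>2/\delta^2$. By (5), $z\le\theta/\delta$. Letting $\theta\to0$ in (9) gives $\mathbb E|\Gamma(v)|\le1/\delta$.

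Thus $h(s)=J(D_0,\{s\})$ satisfies $\mathbb E\sum_sh(s)\le N/\delta$. By the Markov and Chebyshev inequalities, some outcome has both $\sum_sh(s)\le2N/\delta$ and $|D_0|\le(\rho_0+\delta)N$. Form $D$ by adding the at most $\delta N$ nodes with $h(s)>2/\delta^2$. Then $|D|\le\rho N$, and

$$
J(D,A)\le J(D_0,A\setminus D)\le 2|A|/\delta^2 .
$$

*Part 2.* Let $0<\delta<\rho/2$, $\rho_0=\rho-2\delta$ and $z_0=(1-g\rho_0)_+$. By taking $C\ge\delta^{-3}$, we may assume $N\ge\delta^{-3}$. Put $\theta=\delta^2/g$, and choose $L$ with $(1-\theta)^L\le\delta$. Then (5) and (9) give $\mathbb P(|\Gamma(v)|>L)\le z_0+2\delta$.

The event $|D_0|>(\rho_0+\delta)N$ has probability at most $\delta$. Hence we can fix $D_0$ such that

$$
|D_0|\le(\rho_0+\delta)N,\qquad\sum_v\mathbb P\big(|\Gamma(v)|>L\mid D_0\big)\le(z_0+3\delta)N .
$$

Now let $h(s)=\sum_v\mathbb P\big(s\in\Gamma(v),\,|\Gamma(v)|\le L\mid D_0\big)$, so that $\sum_sh(s)\le LN$. Form $D$ by adding the at most $\delta N$ nodes with $h(s)>L/\delta$. By (2),

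$$
J(D,A)\le J(D_0,A\setminus D)\le(z_0+3\delta)N+L|A|/\delta .
$$

Taking $\delta$ small completes the proof. ∎

### C. Proof of Lemma 3

Call $(0,R)$ the first experiment and $(s,\chi)$ the second. It suffices to match each message of the first, arriving at time $t$, with a message of the second on the same edge that arrives by time $t+s$.

*Worm messages.* Deadlines in the first experiment are no later than in the second, and the worm in the first originates only at seeds off the path. So every timely route of the first experiment is timely in the second. By Lemma 2, the sender is infected at least as early in the second.

*Patch messages.* Such a message ends a chain of patch messages that starts at a dispatcher or at some $w_j$. In the second experiment, that origin sends on the same edge at most $s$ later. A message of either kind crosses $(x,y)$ in time at most $X_{xy}/c$. This settles the non-replicative case, where chains have length one. In the replicative case, an ordinary node has sent its own messages by the time it receives any message, so the claim follows by induction along the chain. ∎

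## IV. Extremal Networks

**Theorem 4.** *Let $\pi=0$ and $0<c<1$. For every $\varepsilon>0$ there is an $m$ such that, for all large $N$, some symmetric network on $N$ nodes has the following property. For every $D$ there is an $A$ with $|A|\le m$ and*

$$
J(D,A)\ge(1-\varepsilon)N-g|D| .
$$

One network thus serves for every budget, and the number of seeds does not grow with $N$. Throughout this section, $\eta\le1/2$ is a small constant whose reciprocal is an integer.

### A. Reduction to a random acyclic graph

A *block* is an ordered set of nodes with weights $p(x,y),p'(x,y)\ge0$ that vanish unless $y<x$ and satisfy

$$
\sum_yp(x,y)\le1,\qquad\sum_yp'(x,y)\le\eta/2 .
$$

For a set $X$ of nodes, write $p(x,X)=\sum_{y\in X}p(x,y)$, and likewise for $p'$. Given $D$, each node $x$ independently chooses a set of *parents* such that, for every $X$,

$$
\mathbb P(x\text{ has no parent in }X)=\frac{cr}{Y+cr}\,e^{-p'(x,X)/2},\qquad Y=p(x,X).\tag{10}
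$$

Here $r=\eta+p(x,D)$ in the non-replicative case and $r=\eta+1-Y$ in the replicative case.

To realize this law, make $G$ independent draws, each equal to $y$ with probability $p(x,y)/\omega$ and void otherwise.

- In the non-replicative case, take $\omega=1$ and $G$ geometric on $\{0,1,\dots\}$ with mean $1/(cr)$.
- In the replicative case, take $\omega=1+\eta$ and $G$ geometric on $\{1,2,\dots\}$ with mean $1/c$.

Then add each $y$ independently with probability $1-e^{-p'(x,y)/2}$.

Given a set of *sources*, a node is *reached* if it lies outside $D$ and either is a source or has a reached parent. The set reached from a union of source sets is the union of the sets reached from each.

**Lemma 4.** *Every block with $n$ nodes carries a symmetric network such that, for all $D$ and $A$, the damage $J(D,A\cup\{1\})$ is at least the expected number of nodes reached from $A$, minus $\eta n$.*

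*Proof.* For $y<x$, set

$$
\beta_{xy}=\beta_{yx}=\Lambda^{-x}\Big(p(x,y)+p'(x,y)+\tfrac\eta2\mathbf 1_{y=1}\Big).
$$

Let $x$ be the lowest susceptible node. Node $1$ is infective or active, so $x$ is decided by lower nodes at rate at least $c\eta\Lambda^{-x}/2$. All other transitions have total rate $O(\Lambda^{-x-1})$. As $\Lambda\to\infty$, the susceptible nodes are therefore decided in increasing order, each by a lower node, with probability tending to one.

In this limit, let $X$ be the set of infectives below $x$, and put $Y=p(x,X)$ and $Y'=p'(x,X)$. The active nodes have total weight at most $r$. Hence $x$ escapes infection with probability at most

$$
\frac{cr}{Y+Y'+cr}=\frac{cr}{Y+cr}\Big(1-\frac{Y'}{Y+Y'+cr}\Big)\le\frac{cr}{Y+cr}\,e^{-Y'/2},
$$

because $Y+Y'+cr\le2$. Since (10) is non-increasing in $X$, we can couple node by node so that every reached node is infected. There are finitely many pairs $(D,A)$, so one large $\Lambda$ serves for all. ∎

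### B. Structure of the extremal networks

The first ingredient amplifies an arbitrarily weak infection, wherever the dispatchers are. Write $\langle f\rangle$ for the mean of the entries of a vector $f$. Products and quotients of vectors are taken entrywise.

**Lemma 5.** *For every $a\in(0,\eta]$ there are arbitrarily large $M$ and a non-negative, strictly lower triangular $M\times M$ matrix $P$, with row sums at most $1$, such that the following holds. For every $d\in[0,1]^M$, the solution of*

$$
z=(1-d)\,\frac{a+Pz}{a+Pz+cr},\qquad r=\begin{cases}\eta+Pd&\text{(non-replicative)},\\ \eta+1-Pz&\text{(replicative)}\end{cases}\tag{11}
$$

*satisfies $\langle z\rangle\ge1-g\langle d\rangle-4g\eta$.*

The proof is in §IV-C. The second ingredient is a hierarchy that lets a bounded number of seeds ignite arbitrarily many such amplifiers. Put

$$
\delta_k=\eta2^{-k-2},\qquad\lambda_k=\delta_k^6/64,\qquad e_0=5g\eta,\qquad e_{k+1}=e_k+6\delta_k .
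$$

Then $\sum_k\delta_k=\eta/2$ and $e_k\le8g\eta$.

To build the block $H_0$, take $P$ from Lemma 5 with $a=c\eta\lambda_0$. Replace each index by a type with $n$ nodes, where $n$ is a large constant. Set $p(x,y)=P_{ij}/n$ for $x$ of type $i$ and $y$ of type $j$, and set $p'=0$.

To build $H_{k+1}$, concatenate $L_k$ copies of $H_k$, where $L_k$ is any integer with

$$
1/\lambda_k\le L_k\le1/(\delta_k\lambda_k).
$$

Keep the weights within each copy. Set $p'(x,y)=\delta_k/|H_{k+1}|$ whenever $y$ lies in an earlier copy than $x$.

We say that a block receives *exposure* $\lambda$ if each node is independently a source with probability $1-e^{-\lambda}$.

**Lemma 6.** *Let $D$ have density $d$ in $H_k$, and put $f=1-gd-e_k$.*

- *(A) Under exposure $\lambda_k$, the expected reached fraction is at least $f$.*
- *(B) Some set of at most $|H_0|$ sources reaches a fraction at least $f$ with probability at least $1-e_k$.*

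The proof is in §IV-D.

*Proof of Theorem 4.* We first check that the available sizes are dense enough. Increasing one $L_j$ by one multiplies $|H_k|$ by at most $1+\eta$. The largest size at level $k$ is $\prod_{j<k}\delta_j^{-1}$ times the smallest. For large $k$ this exceeds $1/\lambda_k$, the ratio between the smallest sizes at levels $k+1$ and $k$. So every large $N$ admits a block $H_k$ of size $N'\in[(1-\eta)N,N]$.

Take the network of Lemma 4 on this block and add $N-N'$ isolated nodes. By (B), at most $|H_0|+1$ seeds cause damage at least

$$
(1-2e_k-\eta)N'-g|D|\ge(1-18g\eta)N-g|D| .
$$

Choose $\eta$ with $18g\eta\le\min\{\varepsilon,1\}$. ∎

### C. Proof of Lemma 5

The idea is to approximate a positive semidefinite averaging operator by one that only looks backwards.

Index the coordinates by words $i=(i_1,\dots,i_q)\in\{0,\dots,b-1\}^q$ in lexicographic order. Let $E_jf(i)$ be the mean of $f$ over the words that share the first $j$ letters of $i$. Let $P_jf(i)$ be the mean over the words that begin with $(i_1,\dots,i_{j-1},i_j-1)$, or $0$ if $i_j=0$. Define

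$$
P=\frac1q\sum_{j=1}^qP_j,\qquad K=\frac1q\sum_{j=1}^qE_{j-1}.
$$

The matrix $P$ has the required form. The matrix $K$ is an average of orthogonal projections, so it is symmetric and positive semidefinite, and it fixes constants.

Let $f$ take values in $[0,1]$, and use norms normalized by the uniform measure. Reading $i_j-1$ modulo $b$ changes $P_jf$ on at most a fraction $1/b$ of the words. After this change, its $L^2$ distance from $E_{j-1}f$ equals $\|E_jf-E_{j-1}f\|_2$. These increments are orthogonal, so their squared norms sum to at most $1$. By the Cauchy–Schwarz inequality,

$$
\|Pf-Kf\|_1\le b^{-1}+q^{-1/2}.\tag{12}
$$

Below, $\approx$ denotes an error that tends to $0$ in $L^1$ as $b,q\to\infty$, uniformly in $d$, with $a,\eta,c$ fixed.

Put $h=z/(a+Kz)$. Convexity of $x\mapsto1/(a+x)$ gives

$$
\langle h\rangle\le\frac1q\sum_j\Big\langle\frac z{a+E_{j-1}z}\Big\rangle=\frac1q\sum_j\Big\langle\frac{E_{j-1}z}{a+E_{j-1}z}\Big\rangle\le1.\tag{13}
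$$

Equation (11) says that $1-d-z=crz/(a+Pz)$. By (12), we may replace $P$ by $K$ on the right, including inside $r$.

*Replicative case.* We obtain

$$
1-d-z\approx ch(\eta+1-Kz)=c(1+\eta+a)h-cz .
$$

Averaging and using (13) gives $\langle z\rangle\ge1-g\langle d\rangle-2g\eta-o(1)$.

*Non-replicative case.* Here $1-d-z\approx ch(\eta+Kd)$. Put $f=z+(1+c)d$ and $\xi=a+(1+c)\eta\le3\eta$. Then

$$
ch(Kf+\xi)=cz+(1+c)\,ch(\eta+Kd)\approx1+c-f .
$$

With $t=1+\xi/(1+c)$ and $w=f+\xi-t$, this becomes

$$
w+ch\,Kw\approx ct(1-h).\tag{14}
$$

Averaging (14) and using (13) gives $\langle w\rangle+c\langle hKw\rangle\ge-o(1)$. Multiplying (14) by the bounded vector $Kw$ and averaging gives

$$
0\le\langle wKw\rangle+c\langle h(Kw)^2\rangle=ct\big(\langle w\rangle-\langle hKw\rangle\big)+o(1).
$$

Together these imply $(1+c)\langle w\rangle\ge-o(1)$. Hence $\langle f\rangle\ge1-3\eta-o(1)$, that is, $\langle z\rangle\ge1-g\langle d\rangle-3\eta-o(1)$.

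In both cases the lemma follows for large $b$ and $q$. ∎

### D. Proof of Lemma 6

*Base case.* For (B), make every node a source. For (A), condition on the earlier types. Each non-dispatcher of the next type is then reached independently with probability

$$
1-e^{-\lambda_0}\frac{cr}{Y+cr}\ \ge\ \frac{a+Y}{a+Y+cr}.\tag{15}
$$

The inequality uses $e^{-\lambda_0}\le1/(1+\lambda_0)$ and $Y+cr\ge c\eta$. The right side is increasing and Lipschitz in $Y$.

By Chebyshev's inequality and induction over the $M$ types, the reached fractions dominate the solution of (11), up to an error that tends to $0$ in probability as $n\to\infty$. This holds uniformly in $D$, with $d_i$ the dispatcher fraction of type $i$. Lemma 5 now gives (A) for large $n$.

*Induction step.* Write $\delta,\lambda,L$ for $\delta_k,\lambda_k,L_k$, and note that $\sqrt\lambda=\delta^3/8$. Let $f_l$ be the value of $f$ for copy $l$. The average of these values is $\bar f=1-gd-e_k$. Call a copy *open* if $f_l\ge\delta$.

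We may assume $\bar f>4\delta$, since otherwise there is nothing to prove. There are then more than $3\delta L$ open copies. Call the $\lceil\delta L\rceil$ open copies that follow the first open copy the *relay*.

If some copies have reached fractions summing to $\Phi$, their links to any later copy give it exposure $\delta\Phi/(2L)$. These links are independent of one another and of all parents within copies.

**Claim.** *If each relay copy independently receives exposure $\lambda^{3/2}$, then with probability at least $1-2\delta$ the reached fraction of $H_{k+1}$ is at least $\bar f-4\delta$.*

In each copy we count only the nodes reached from the stated exposure through parents within that copy. Exposure $\lambda$ is the union of $\lambda^{-1/2}$ independent exposures $\lambda^{3/2}$, and $\lambda^{-1/2}$ is an integer. By (A), each relay copy therefore has expected reached fraction at least $\delta\sqrt\lambda$.

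The sum $\Phi$ of these independent fractions has mean $\mu\ge\delta^2L\sqrt\lambda\ge8/\delta$ and variance at most $\mu$. So $\Phi\ge\mu/2$ with probability at least $1-\delta$. On this event, every copy after the relay receives exposure at least $\delta^3\sqrt\lambda/4=2\lambda$.

The open copies after the relay are conditionally independent. By (A), their expected reached fractions sum to at least

$$
L\bar f-\delta L-(\lceil\delta L\rceil+1)\ge L(\bar f-3\delta).
$$

The sum of their reached fractions falls $\delta L$ below its mean with probability at most $1/(4\delta^2L)\le\delta$. This proves the claim.

Since $\lambda_{k+1}=\lambda/64\ge\lambda^{3/2}$, the claim gives (A) at level $k+1$.

For (B), apply (B) at level $k$ to the first open copy. With probability at least $1-e_k$, its reached fraction is at least $\delta$. It then gives each relay copy exposure at least $\delta^2/(2L)\ge\delta^3\lambda/2=4\lambda^{3/2}$, and the claim gives (B) at level $k+1$. ∎

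## V. Clustered Epidemics and Healing

Consider the model of [1], with $M$ types of population shares $n_i$ and patch rates $c\beta_{ji}$:

$$
\dot S_i=-S_i\sum_j\beta_{ji}\big(I_j+c\tilde R_ju_j\big),\qquad
\dot I_i=S_i\sum_j\beta_{ji}I_j-\pi cI_i\sum_j\beta_{ji}\tilde R_ju_j.\tag{16}
$$

Here $R_j=1-S_j-I_j$. The active fraction $\tilde R_j$ is $R_j(0)$ for non-replicative patching and $R_j(t)$ for replicative patching. The defender chooses $R(0)$ with $\sum_i n_iR_i(0)\le\rho$. The attacker then chooses $I(0)\le1-R(0)$ with $\sum_in_iI_i(0)\le\iota$. Let $V^{\rm mf}(\rho,\iota)$ be the minimax share of the population ever infected, with the supremum taken over all clustered networks.

We use Kurtz's theorem [19] in the following form. Take about $n_iN$ nodes of type $i$, with rate $\beta_{ji}/(n_jN)$ from each node of type $j$ to each node of type $i$. If the initial fractions converge, the trajectories converge in probability to the solution of (16), uniformly on bounded intervals. Lemma 1 passes to this limit, first for piecewise constant controls and then by approximation. So we again take $u\equiv1$.

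**Theorem 5.** *Let $0<c<1$ and $0<\rho<1$. Then $\lim_{\iota\downarrow0}V^{\rm mf}(\rho,\iota)\le(1-g\rho)_+$ for every $\pi$, with equality when $\pi=0$.*

*Proof.* Apply Theorem 3(2) to the $N$-node networks above. Pass to a subsequence along which the dispatcher fractions converge. For the limiting placement and any attack, Kurtz's theorem bounds the share infected by any fixed time by $(1-g\rho)_++\varepsilon+C\iota$. This gives the upper bound.

For the lower bound, take $P$ from Lemma 5 with $a=c\eta\iota$ and $M\ge1/\iota$. Use equal shares and

$$
\beta_{ji}=\beta_{ij}=\Lambda^{-i}(P_{ij}+\eta\mathbf 1_{j=1})\qquad(j<i).
$$

Infect all non-dispatchers of type $1$ and a fraction $\iota$ of the others. This costs at most $2\iota$.

Since $S_j(t)\le\exp(-c\eta\Lambda^{-j}t)$, the types are decided in order as $\Lambda\to\infty$, uniformly in the placement. The estimate in Lemma 4, followed by (15) with $\iota$ in place of $\lambda_0$, shows that the limiting infected fractions dominate the solution of (11). Hence $V^{\rm mf}(\rho,2\iota)\ge1-g\rho-4g\eta$, and $\eta$ is arbitrary. ∎

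**Remark.** Symmetric networks of equal types need an unbounded spread of rates to have this effect. Suppose their total contact rates $\sum_j\beta_{ji}$ lie in $[1,\Delta]$, and place the dispatchers uniformly. Then $S_i\le e^{-c\rho t}$, so the ever-infected share $Z$ satisfies $\dot Z\le\Delta e^{-c\rho t}Z$. Thus $Z\le\iota e^{\Delta/(c\rho)}$. The case $\Delta=1$ includes homogeneous mixing.

The construction of §IV lets infectives wait for a long time, which healing prevents. A different, asymmetric network shows that the threshold nevertheless stays positive.

**Theorem 6.** *For each $0<c<1$ there is $\rho_c>0$ such that $V^{\rm mf}(\rho_c,\iota)\ge\rho_c$ for all $\iota>0$ and $\pi\in[0,1]$, in both patching settings.*

*Proof.* It suffices to treat the strongest defense, replicative patching with $\pi=1$.

*The network.* Take $n$ stages, each a chain of equal types $(k,0),\dots,(k,L)$. Put $\Lambda=L+2$ and $B=2\Lambda$. The rate from $(k,l-1)$ to $(k,l)$ is $\Lambda^{-k}$. For $k'<k$, the rate from $(k',L)$ to $(k,0)$ is $\Lambda^{-k}2^{k'-k}$. All other rates are zero.

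Within stage $k$, use the time $s=\Lambda^{-k}t$, and let $y_l(s)$ be the integrated infection rate acting on type $l$. For an unseeded type, (16) gives $I_l=(1-R_l)(1-e^{-y_l})$, and $dy_l/ds=I_{l-1}$ for $l\ge1$. Define

$$
\mathrm{in}_k=y_0(1),\qquad\mathrm{out}_k=\int_0^\Lambda I_L\,ds .
$$

The choice of rates gives $\mathrm{in}_k\ge B^{k'-k}\,\mathrm{out}_{k'}$ for $k'<k$.

*One stage.* Call a stage *clean* if all its dispatcher fractions are at most $d_0$. We claim that $L$, $d_0>0$ and $\theta_0>0$ can be chosen, depending only on $c$, so that every clean stage satisfies

$$
\mathrm{out}_k\ge B^2\min\{\mathrm{in}_k,\theta_0\}.\tag{17}
$$

In a clean stage, $1-R_l\ge(1-d_0)e^{-cs}$. Induction on $l$ also gives $R_l\le(cs)^l/l!+d_0e^{cs}$. Fix $v$ with $1/e<v<\min\{1,1/(ec)\}$, and put

$$
\nu_l=\max\Big\{e^{-c(2+vl)},\ 1-\frac{(c(2+vl))^l}{l!}\Big\}.
$$

Then $1-R_l(s)\ge\nu_l-d_0e^\Lambda$ for $s\le2+vl$. Since $ecv<1$, the product $\nu=\prod_{l\ge0}\nu_l$ is positive.

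Let $\theta=\min\{\mathrm{in}_k,\theta_0\}$. Replacing $y_0$ by $\theta\mathbf 1_{s\ge1}$ can only decrease the output. After this replacement $y_l\le\theta_0e^\Lambda$ on $[0,\Lambda]$, so $1-e^{-y_l}\ge(1-\theta_0e^\Lambda)y_l$. For small $d_0$ and $\theta_0$, integrating along the chain gives

$$
\mathrm{out}_k\ge\theta\,(1-\theta_0e^\Lambda)^{L+1}\,\Omega_L\prod_{l=0}^L(\nu_l-d_0e^\Lambda).
$$

Here $\Omega_L$ is the volume of $\{1<s_0<\dots<s_L:\ s_l\le1+v(l+1)\text{ for all }l\}$.

The region $\{0<x_1<\dots<x_p:\ x_j\le j\text{ for all }j\}$ has volume $(p+1)^{p-1}/p!$, by the parking function formula [20]. Hence $\Omega_L=v^{L+1}(L+2)^L/(L+1)!$, which grows exponentially because $ev>1$. Choose $L$ with $\nu\Omega_L\ge2B^2$, and then take $d_0$ and $\theta_0$ small. This proves (17).

*All stages.* If $\rho\le d_0/(4(L+1))$, at most $n/4$ stages are unclean. Infect all non-dispatchers of type $(k_0,0)$, where $k_0$ is the first clean stage. This costs at most $1/n$ and amounts to $\mathrm{in}_{k_0}=\infty$. For $k>k_0$, put

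$$
x_k=\min\Big\{\theta_0,\ \max_{k'<k}B^{k'-k}\,\mathrm{out}_{k'}\Big\}\le\mathrm{in}_k .
$$

Then $x_{k_0+1}=\theta_0$, and $x_{k+1}\ge x_k/B$ at every stage. At a clean stage, (17) gives $x_{k+1}\ge\min\{\theta_0,Bx_k\}$. Since $x_k$ never exceeds $\theta_0$, the clean stages with $x_k<\theta_0/B$ are no more numerous than the unclean stages.

So at least $n/2$ stages have $\mathrm{out}_k\ge B\theta_0$. In each of them, $I_L\ge2\theta_0$ at some time. The ever-infected share is therefore at least $\theta_0/(L+1)$. Taking $n\ge1/\iota$ and $\rho_c=\min\{d_0/4,\theta_0\}/(L+1)$ completes the proof. ∎

A replicative patch at least as fast as the worm needs only an arbitrarily small positive dispatcher fraction, by Lemma 1 and Theorem 5 with $c\uparrow1$. In the clustered model, equal speed is therefore the exact boundary for this property, at every healing efficacy.

## VI. Conclusion and Future Work

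We determined how much protection a slower, non-healing patch can guarantee on arbitrary networks. The critical dispatcher fraction is $1/(1+c)$ without replication and $1-c$ with it. Below these values, the worst-case outbreak from many but $o(N)$ seeds is linear in the dispatcher budget. Random placement, supplemented by a small targeted set, attains the guarantee asymptotically. No placement or dynamic control improves on it in the worst case.

Two questions remain open. The first is the exact threshold with healing, which Theorems 5 and 6 place in $(0,1/g]$ for the clustered model. The second is how the worst-case damage depends on a prescribed bound on the spread of the contact rates.

## Appendix: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* On each ordered pair $(x,y)$, run a Poisson process of worm contacts at rate $\beta_{xy}$ and one of patch contacts at rate $c\beta_{xy}$. Mark each patch contact as healing with probability $\pi$. A control retains a patch contact at time $t$ with probability $u_x(t)$.

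Order the states as

$$
\text{dispatcher}<\text{other recovered}<\text{susceptible}<\text{infective}.
$$

Each kind of contact preserves the resulting order on configurations, and a patch contact can only lower a configuration. Removing patch contacts or healing marks, or raising the initial configuration, therefore cannot lower the configuration at any time. All the assertions follow. ∎

*Proof of Lemma 2.* No ordinary node is immunized before its deadline, because the chain of patch messages that immunizes it would also work with the worm suppressed. By induction along a timely route, each of its nodes is therefore infected no later than the route reaches it.

For the converse, it suffices to show that every infected ordinary node $y$ is infected strictly before its deadline. The actual chain of infections is then a timely route. We may assume that the deadline is finite.

In the non-replicative setting, the patch message that defines the deadline is sent regardless of the worm, so the claim is immediate. In the replicative setting, follow the fastest patch chain to $y$ in the worm-free process. Inductively, each node on it sends its messages by its deadline. It forwards either the patch on schedule or, since $c<1$, the worm strictly ahead of schedule. Hence $y$ is either infected strictly before its deadline or immunized at it. ∎
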